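# Attracting cycles of the implicit viscosity rule and of the over-relaxed proximal point algorithm on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Wang, Wen and Zhang proved that an implicit viscosity rule converges for nonexpansive mappings in Hadamard spaces. We ask how far nonexpansiveness can be weakened to pseudocontractivity, in the sense of monotone vector fields, when the implicit weight $\beta$ is constant and the space is a finite-dimensional Hadamard manifold.

On Euclidean spaces and rank one symmetric spaces, every sequence obeying the rule for a continuous strong pseudocontraction converges if $0<\beta<1/2$. On every other symmetric Hadamard manifold, and for every $0<\beta\le 1/2$, we construct a smooth strong pseudocontraction for which the rule, with small viscosity parameters, has an attracting cycle. For sectional curvature in $[-b^2,-1]$, $b\ge2$, the worst-case threshold for $\beta$ over strong pseudocontractions has exact order $\sqrt{(\log b)/b}$. In particular, the proximal point algorithm for strongly monotone vector fields on $2\times2$ positive definite matrices can cycle for every fixed relaxation factor in $(1,2]$.

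**MSC:** 47H05; 47J25; 53C35

**Keywords:** Hadamard manifold; Implicit iterative rule; Proximal point algorithm; Over-relaxation; Monotone vector field; Symmetric space

## 1 Introduction

Let $M$ be a Hadamard manifold and let $A$ be a monotone vector field on $M$. Convex minimization, saddle point problems and fixed point problems for nonexpansive mappings all lead to the equation
$$A(x^*)=0 .$$

In Hilbert spaces, the basic method for this equation is the *proximal point algorithm* (PPA) $x_{n+1}=J_rx_n$ of Martinet [1] and Rockafellar [2], where $J_r$ is the resolvent of $A$. Its steps may be lengthened. If $A$ is maximal monotone and has a zero, then
$$x_{n+1}=x_n+\lambda(J_rx_n-x_n)$$
converges weakly for every $0<\lambda<2$; see Eckstein and Bertsekas [3].

In 2009, Li, López and Martín-Márquez [4] extended the PPA to monotone vector fields on Hadamard manifolds. Bačák [5] treated convex functions on Hadamard spaces, and Chaipunya and Kohsaka [6] recently treated monotone vector fields there.

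In 2018, Chang, Wang, Wen and Zhang [7] studied the implicit viscosity rule
$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big)\tag{1.1}$$
in Hadamard spaces, where $\phi$ is a contraction. Hilbert space versions appear in [8, 9]. They proved [7, Theorem 3.2] that $\{x_n\}$ converges strongly if $T$ is nonexpansive with a fixed point and
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad |\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0 .\tag{1.2}$$

Their theorem allows all $\beta_n\in[0,1]$, including the explicit choice $\beta_n=1$. So it does not show what is gained by solving an implicit equation. In a Hilbert space the gain is stability. For $\alpha_n=0$ and $\beta_n=\beta\in(0,1)$, rule (1.1) is the relaxed PPA for $I-T$ with $\lambda=1/(1-\beta)$. Thus for $\beta<1/2$ it suffices that $I-T$ be continuous and monotone, that is, that $T$ be a continuous *pseudocontraction*.

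We determine how much of this gain survives in nonpositive curvature. For constant $\beta$ and continuous strong pseudocontractions (Definition 2.1), we prove the following.

* On Euclidean spaces and rank one symmetric spaces, every $\beta\in(0,1/2)$ gives convergence.
* On every other symmetric Hadamard manifold, no $\beta\in(0,1/2]$ guarantees convergence. For a suitable smooth $T$ and small $\alpha_n\to0$, an open set of initial points is attracted to a cycle.
* If the curvature lies in $[-b^2,-1]$ with $b\ge2$, then $\beta\le\frac1{10}\sqrt{(\log b)/b}$ gives convergence. This is optimal up to an absolute factor, already in dimension three.

The convergence results also cover continuous pseudocontractions with a fixed point, provided $\sum\alpha_n=\infty$ and the iterates are bounded.

The closest earlier work we know concerns nonexpansiveness of a single step. Fernández-León and Nicolae [10] and Bergmann, Persch and Steidl [11] studied reflections, which correspond to $\lambda=2$ and need not be nonexpansive in curved spaces. Arnold et al. [12] proved that the geodesic implicit Euler method is B-stable on Hadamard manifolds, and they also considered the geodesic implicit midpoint method. Loss of nonexpansiveness does not by itself prevent convergence. To our knowledge, neither failure of convergence under arbitrarily small over-relaxation nor the order of the curvature threshold was known.

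Our construction uses an observation of Solodov and Svaiter [13]: errors proportional to the step length can destroy convergence of the PPA for a plane rotation. Here the steps are exact, and the geometry produces the error. At large scales a hyperbolic plane resembles a tree. The end of one step enters a side branch, and the next step loses ground in leaving it.

## 2 Preliminaries and lemmas

Throughout, $M$ is a finite-dimensional Hadamard manifold and $\log_x=\exp_x^{-1}$. We write $(1-\tau)x\oplus\tau y=\exp_x(\tau\log_xy)$, and we take $\beta_n\equiv\beta\in(0,1/2]$ in (1.1) unless stated otherwise.

We use the following standard facts [14, 15, 16].

* The map $\log_x$ is nonexpansive, and the distance between two geodesics is a convex function of the parameter.
* The function $\frac12d^2(\cdot,p)$ has gradient $-\log_{(\cdot)}p$ and Hessian at least $1$. Its Hessian is at most $1+b\,d(\cdot,p)$ if the curvature is at least $-b^2$.
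* The squared distance to a complete totally geodesic submanifold is smooth and convex.

**Definition 2.1** Let $T:M\to M$ and $V(x)=\log_xTx$. We call $T$ a *pseudocontraction* if, for some $\mu\ge0$,
$$\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\ge\mu\, d^2(x,y),\qquad x,y\in M.\tag{2.1}$$
It is a *strong pseudocontraction* if one can take $\mu>0$.

Thus $-V$ is a monotone, or strongly monotone, vector field as in [4]. By convexity of the distance, a $k$-Lipschitz mapping with $k\le1$ satisfies (2.1) with $\mu=1-k$. We write $\nabla V\le-\mu$ if $\langle\nabla_XV,X\rangle\le-\mu|X|^2$ for all $X$. Integration along geodesics shows that this implies (2.1). Rescaling the metric affects neither (1.1) nor (2.1).

Let $T$ be a continuous pseudocontraction. The rule without viscosity is
$$x'=Tw,\qquad w=\beta x\oplus(1-\beta)x'.\tag{2.2}$$
Equivalently, $x'=Tw$ and $x=\Psi(w)$, where
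$$\Psi(w)=\exp_w\Big(-\frac{1-\beta}{\beta}V(w)\Big).$$
By (2.1) and convexity, $d(\Psi w,\Psi w')\ge(1+\mu\frac{1-\beta}\beta)d(w,w')$. So $\Psi$ is injective and proper, and it is a homeomorphism by invariance of domain. It is a diffeomorphism if $T$ is smooth. Hence (2.2) has the unique solution
$$x'=Sx,\qquad S=T\circ\Psi^{-1}.$$
The mapping $\Psi^{-1}$ is nonexpansive and has the same fixed points as $T$. Therefore $\operatorname{Fix}(T)$ is closed and convex, and it is a singleton if $\mu>0$.

The solutions $x'$ of one step of (1.1), from $x$ with parameter $\alpha$, correspond through $w=\beta x\oplus(1-\beta)x'$ to the zeros of
$$F_\alpha(w)=\log_w\big(\alpha\phi(x)\oplus(1-\alpha)Tw\big)+\frac{\beta}{1-\beta}\log_wx .$$
With $\bar w=\Psi^{-1}x$, we have
$$\langle F_0(w),\log_w\bar w\rangle\ge\beta d^2(w,\bar w),\qquad |F_\alpha(w)-F_0(w)|\le\alpha\, d(\phi(x),Tw).\tag{2.3}$$
If $x$ lies in a bounded set and $\alpha$ is small, then $F_\alpha$ points inward on the unit sphere about $\bar w$, so a solution exists by Brouwer's theorem. We do not assert unique solvability in general. Our convergence results apply to every sequence satisfying (1.1).

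They require one of the following hypotheses.

**(H1)** $M$ is a Euclidean space or a rank one symmetric space, and $0<\beta<1/2$.

**(H2)** The sectional curvature of $M$ lies in $[-b^2,-1]$, where $b\ge2$, and $0<\beta\le\frac1{10}\sqrt{(\log b)/b}$.

Under (H2),
$$\beta\le\tfrac1{16},\qquad \beta e^{8b\beta^2}\le\tfrac1{10}\,b^{-0.42}\sqrt{\log b}\le\tfrac1{10}.\tag{2.4}$$

**Lemma 2.2** *Let $\ell=d(x,x')>0$ and $w=\beta x\oplus(1-\beta)x'$. Suppose that $\langle\log_wx',\log_wp\rangle\ge0$.*

1. *Under (H1), $d(x',p)<d(x,p)$.*
2. *Under (H2), if $\ell\ge8\beta$, then $d(x',p)\le d(x,p)-\beta\ell$.*

*Proof* (1) Let $\gamma$ be the geodesic line with $\gamma(0)=x$ and $\gamma(1)=x'$. The strictly convex function $d^2(\gamma(\tau),p)$ is minimal at some $\tau_*\ge1-\beta>1/2$. It suffices to show that this function is even about $\tau_*$, which is clear in constant curvature.

In the other rank one spaces, any two tangent vectors at a point are tangent to a totally geodesic complex hyperbolic plane. This is the $SU(2,1)$-reduction [17, Ch. IX, Theorem 3.1]. So we may work in the unit ball of $\mathbb C^2$, with $\gamma(\tau_*)=0$ and $\gamma'(\tau_*)$ a positive multiple of $(1,0)$. The first coordinate of $p$ is imaginary by orthogonality, and we rotate the second to be imaginary too. The isometry $z\mapsto-\bar z$ then fixes $p$ and reverses $\gamma$.

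(2) Comparison with curvature $-1$ gives
$$\cosh d(x,p)\ge\cosh d(w,p)\cosh((1-\beta)\ell).$$
Hence $d(x,p)\ge d(w,p)+\log\cosh((1-\beta)\ell)$. The function $u^{-1}\log\cosh u$ is increasing, and it is at least $u/3$ on $(0,1]$. Therefore
$$\log\cosh((1-\beta)\ell)\ge\tfrac83(1-\beta)^2\beta\ell\ge2\beta\ell .$$
Finally, $d(x',p)\le d(w,p)+\beta\ell$. ∎

By (2.1), the angle hypothesis of this lemma holds for every step (2.2) and every $p\in\operatorname{Fix}(T)$. Short steps need a different argument, which is the source of the logarithm in (H2).

**Lemma 2.3** *Assume (H2), and let $T$ be a continuous pseudocontraction. Put $x'=Sx$, $x''=Sx'$, $\ell=d(x,x')$ and $\ell'=d(x',x'')$. If $\ell\le8\beta$, then $\ell'\le\ell$. In case of equality, $x'$ is the midpoint of $[x,x'']$.*

*Proof* If $\ell=0$, then $x''=x'$. So suppose $\ell'\ge\ell>0$. Let $w,w'$ be the intermediate points of the two steps. Let $\psi,\psi'$ be the angles at $w,w'$ of the triangle $wx'w'$. We have $d(w,x')=\beta\ell$ and $d(x',w')=(1-\beta)\ell'\ge15\beta\ell$. In particular $\psi'<\pi/2$. Inequality (2.1) for $w,w'$ gives
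$$\ell\cos\psi\ge\ell'\cos\psi'.\tag{2.5}$$

Let $q\in[w,w']$ be at distance $\beta\ell$ from $w$. Nonexpansiveness of $\log_{w'}$ and Rauch's comparison theorem give
$$(1-\beta)\ell'\sin\psi'\le d(x',q)\le\psi\,\frac{\sinh(b\beta\ell)}b\le\psi\beta\ell\, e^{8b\beta^2}.$$
By (2.4), $\psi'\le\frac\pi2\sin\psi'\le\psi/2$. If $\psi>0$, then (2.5) yields $\ell'<\ell$, a contradiction. Thus $\psi=\psi'=0$. So the two segments continue one another, and (2.5) gives $\ell'=\ell$. ∎

**Lemma 2.4** *Assume (H1) or (H2), and let $T$ be a continuous pseudocontraction with a fixed point. Then every bounded sequence $\{x_n\}_{n\in\mathbb Z}$ with $x_{n+1}=Sx_n$ is constant.*

*Proof* Fix $p\in\operatorname{Fix}(T)$. Under (H1), $d(x_n,p)$ is nonincreasing. Choose $n_i\to-\infty$ with $x_{n_i}\to z$. Then $d(Sz,p)=d(z,p)$, so $z\in\operatorname{Fix}(T)$ by Lemma 2.2. Using $z$ in place of $p$ gives $d(x_n,z)\le\lim_i d(x_{n_i},z)=0$ for every $n$.

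Under (H2), put $\ell_n=d(x_n,x_{n+1})$. If some $\ell_n$ exceeds $8\beta$, then so do all earlier ones, by Lemma 2.3. Lemma 2.2 then gives $d(x_j,p)\to\infty$ as $j\to-\infty$, which is impossible. So $\ell_n\le8\beta$ for all $n$, and $\{\ell_n\}$ is nonincreasing.

Let $\ell=\lim_{n\to-\infty}\ell_n$. A limit of shifts of $\{x_n\}$ is a bounded orbit all of whose steps have length $\ell$. By Lemma 2.3, its points are equally spaced along a geodesic line. Hence $\ell=0$, and all $\ell_n$ vanish. ∎

**Lemma 2.5** *Let $G:M\to\mathbb R$ be smooth with $\operatorname{Hess}G\ge1$. Let $V$ be a smooth vector field with $\nabla V$ negative definite on a neighborhood of the nonempty set $\{G\le1\}$. Then there are a smooth field $\widetilde V$ on $M$ and constants $\mu,C>0$ such that*
$$\widetilde V=V\ \text{ on }\{G\le1\},\qquad \nabla\widetilde V\le-\mu,\qquad |\widetilde V|\le C(1+|\nabla G|).$$

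*Proof* The sublevel sets of $G$ are compact. Choose $\eta>0$ such that $\{G\le1+3\eta\}$ lies in the given neighborhood. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1+\eta]$ and to $0$ on $[1+2\eta,\infty)$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\eta,\infty)$. Set
$$\widetilde V=\chi(G)V-R\,\Theta(G)\nabla G .$$
We have $\nabla(\Theta(G)\nabla G)\ge\Theta(G)$. Thus $\nabla\widetilde V\le\nabla V$ on the compact set $\{G\le1+\eta\}$, and $\nabla\widetilde V\le-1$ elsewhere if $R$ is large. ∎

**Lemma 2.6** ([18]) *Suppose $a_n\ge0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\epsilon_n$, where $\epsilon_n\to0$. Then $a_n\to0$.*

## 3 The main results

For $b\ge2$, let $Y$ be the plane of curvature $-b^2$, with metric $g_Y=\cosh^2(bh)\,dt^2+dh^2$. For $a\in\{0,1\}$, define
$$M_{a,b}=\big(Y\times\mathbb R,\ \cosh^2(as)\,g_Y+ds^2\big).$$
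By the warped product formulas [16], planes containing $\partial_s$ have curvature $-a^2$. Planes tangent to $Y$ have curvature $-(b^2+a^2\sinh^2as)/\cosh^2as$. Every other sectional curvature lies between these two. So $M_{a,b}$ is a Hadamard manifold with curvature in $[-b^2,-a^2]$, and $M_{0,b}$ is homothetic to $\mathbb H^2\times\mathbb R$.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $0<\beta\le1/2$, and suppose that either*

(i) *$M$ contains a totally geodesic submanifold homothetic to $\mathbb H^2\times\mathbb R$, or*

(ii) *$M=M_{1,b}$, where $b\ge2$ and*
$$\beta\ge C_0\sqrt{(\log b)/b}.\tag{3.1}$$

*Then there are a smooth strong pseudocontraction $T:M\to M$, distinct points $q_j$ $(j\in\mathbb Z/N\mathbb Z,\ N\ge12)$, and a neighborhood $U$ of $q_0$, such that for every contraction $\phi$ there is $\bar\alpha>0$ with this property: if $x_0\in U$, $0\le\alpha_n\le\bar\alpha$ and $\alpha_n\to0$, then (1.1) determines a unique sequence, and*
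$$d(x_n,q_n)\to0 .$$
*In particular, $\{x_n\}$ does not converge.*

*Proof* In case (i), choose $b\ge2$ satisfying (3.1), put $a=0$, and rescale $M$ so that it contains $M_{0,b}$. In case (ii), put $a=1$. Until Step 6, all constants implied by $O(\cdot)$ are absolute. There are six steps.

*Step 1. We construct a slowly rotating field on a plane.*

The surface $Z=\{h=0\}\subset M_{a,b}$ is totally geodesic and has curvature $-a^2$. Give it the complex coordinate
$$\zeta=t+is\quad(a=0),\qquad \zeta=\cosh s\sinh t+i\sinh s\quad(a=1).$$
With $\varrho=|\zeta|$, its metric is $(1+a^2\varrho^2)^{-1}d\varrho^2+\varrho^2(d\arg\zeta)^2$. We read off the following facts.

* The vector field $i\zeta$ is a Killing field.
* The radial field $\zeta$ has covariant derivative with eigenvalues $(1+a^2\varrho^2)^{-1}$ and $1$. So $\nabla\zeta\ge1/10$ on $D=\{|\zeta|\le3\}$.
* If $|m|<1$, then the differential of $\zeta\mapsto m\zeta$ has norm less than $1$ at every point.
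* Adding a positive real number to $\zeta$ preserves $s$ and increases $t$.

For complex $m$ near $1$, put $W_m(\xi)=\beta\xi\oplus(1-\beta)(m\xi)$. This is smooth in $(\xi,m,\beta)$ and is the identity when $m=1$. So it has a smooth inverse near $D$, uniformly in $\beta\in[0,1/2]$.

Let $U_m(W_m\xi)$ be the velocity at $W_m\xi$ of the geodesic $[0,1]\to Z$ from $\xi$ to $m\xi$. Put $V_m=\beta U_m$. By construction, the step (2.2) for the mapping $\exp V_m$ is exactly $\xi\mapsto m\xi$. Taylor expansion in $m$ gives
$$U_m=(\log m)\zeta+O(|m-1|^2)\quad\text{in }C^2(D).$$

Let $c>0$ be a small absolute constant, to be fixed at the end of Step 2. Put $\delta=c\beta$. Choose a multiple $N$ of $12$ such that $\theta=2\pi/N$ lies in $[c\delta/2,c\delta]$. Set
$$\omega=(1-i)\delta\theta,\qquad m=e^{i\theta-\omega}.$$
Then $\log m=i(1+\delta)\theta-\delta\theta$. For small $c$, it follows that on $D$
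$$\nabla V_m\le\beta\big(-\delta\theta/10+O(\theta^2)\big)\le-\mu_0,\qquad \mu_0=\beta\delta\theta/20.\tag{3.2}$$

*Step 2. We find a closed chain of steps with small gaps.*

Indices are taken modulo $N$. Let $I=\{N/12,\dots,N/6\}$. The sum $\sum_{j\in I}e^{-ij\theta}$ has argument $-\pi/4$ and modulus comparable to $N$. Hence there is a real $p>0$, with $p=O(\delta\theta)$, such that
$$p\sum_{j\in I}e^{-ij\theta}=N\omega .$$
Put $p_j=p$ for $j\in I$ and $p_j=0$ otherwise. The points
$$\xi_j=\frac1{1-m^N}\sum_{l=0}^{N-1}m^lp_{j-l}$$
satisfy $\xi_j=m\xi_{j-1}+p_j$. We have $|N\omega|=2\sqrt2\pi\delta$ and $e^{-l\omega}=1+O(\delta)$ for $l\le N$. Therefore
$$e^{-ij\theta}\xi_j=\frac{N\omega+O(\delta^2)}{1-e^{-N\omega}}=1+O(\delta),\qquad \frac{\xi_{j+1}}{\xi_j}=e^{i\theta+O(\delta\theta)}.$$

Let $z_j=W_m\xi_j=\xi_j\big(1+(1-\beta)(m-1)+O(\theta^2)\big)$. The argument of $z_j$ increases by $\theta(1+O(\delta))$ at each step, and hence by exactly $2\pi$ over a period. So the $z_j$ are $\theta/4$-separated in the coordinate $\zeta$.

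Write
$$t_j^-=t(\xi_j),\qquad t_j^+=t(m\xi_j),\qquad s_j=s(\xi_j)=s(m\xi_{j-1}),\qquad g_j=t_j^--t_{j-1}^+ .$$
Then $g_j=0$ for $j\notin I$, and $0<g_j=O(\delta\theta)$ for $j\in I$.

Call $j$ *special* if $j\in I$ or $j+1\in I$. For such $j$, the geodesic from $\xi_j$ to $m\xi_j$ stays within $O(\delta)$ of the arc $|\zeta|=1$, $\pi/6\le\arg\zeta\le\pi/3$. Its velocity is $\theta(i\zeta+O(\delta))$. On this arc $dt(i\zeta)<0$. So $t$ decreases along the geodesic at rate at least $2c_1\theta$, where $c_1>0$ is absolute and independent of $c$.

Put $\sigma=c_1\beta\theta$. For small $c$ and special $j$, we obtain
$$t_j^--t(z_j)\ge2\sigma,\qquad t(z_j)-t_j^+\ge2\sigma,\qquad g_j,\,g_{j+1}\le\sigma.\tag{3.3}$$
We now fix $c$. Then $\delta$ and $\theta$ are comparable to $\beta$, and $\sigma$ is comparable to $\beta^2$.

*Step 3. We close the gaps by leaving the plane.*

Put $\varepsilon=e^{-b\sigma}$. If $C_0\ge2$, then (3.1) gives
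$$\beta\ge b^{-1/2},\qquad \varepsilon\le b^{-c_2C_0^2}$$
for an absolute $c_2>0$. Call a quantity *negligible* if it is bounded by $b^K\varepsilon$ for an absolute $K$ independent of $C_0$. Points and tensors are compared in the coordinates $(t,h,s)$. Only finitely many exponents $K$ occur below. By taking $C_0$ large, we can therefore make all negligible quantities smaller than any prescribed fixed power of $1/b$.

Represent $Y$ in the hyperboloid coordinates
$$y=(y^1,y^2,y^3)=(e^{bt}\cosh bh,\ e^{-bt}\cosh bh,\ \sinh bh).$$
Then $y^1y^2-(y^3)^2=1$ and
$$\cosh\big(b\,d(y,\tilde y)\big)=\tfrac12(y^1\tilde y^2+y^2\tilde y^1)-y^3\tilde y^3.$$
Define
$$y_j=\Big(e^{bt_j^-},\ e^{-bt_{j-1}^+},\ \sqrt{e^{bg_j}-1}\Big),\qquad q_j=(y_j,s_j)\in M_{a,b}.$$
Note that $q_j=\xi_j$ when $j\notin I$.

We claim that there are totally geodesic isometric embeddings $\iota_j:Z\to M_{a,b}$ and numbers $m_j$ such that
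$$\iota_j(\xi_j)=q_j,\qquad \iota_j(m_j\xi_j)=q_{j+1},\tag{3.4}$$
where $m_j-m$ is negligible, and the 1-jet of $\iota_j$ at $z_j$ differs negligibly from that of the inclusion.

If $j$ is not special, take the inclusion and $m_j=m$. Let $j$ be special. For this computation, translate $t$ so that $t(z_j)=0$. By (3.3),
$$y_j=e^{bt_j^-}\big((1,0,0)+O(\varepsilon)\big),\qquad y_{j+1}=e^{-bt_j^+}\big((0,1,0)+O(\varepsilon)\big).$$
So $L=d(y_j,y_{j+1})$ satisfies $bL=b(t_j^--t_j^+)+O(\varepsilon)$. The unit speed geodesic
$$\gamma_j(t)=\frac{\sinh\big(b(t-t_j^-+L)\big)\,y_j+\sinh\big(b(t_j^--t)\big)\,y_{j+1}}{\sinh bL}$$
passes through $y_j$ at time $t_j^-$ and through $y_{j+1}$ at time $t_j^--L=t_j^++O(\varepsilon)$. Substitution gives
$$\gamma_j(0)=(1,1,0)+O(\varepsilon),\qquad b^{-1}\gamma_j'(0)=(1,-1,0)+O(\varepsilon).$$
The leading terms are those of the axis $h=0$.

Put $\iota_j(t,s)=(\gamma_j(t),s)$. This is an isometric embedding. Its image is the fixed set of a reflection, so it is totally geodesic. The point $\iota_j^{-1}(q_{j+1})$ is negligibly close to $m\xi_j$, and we write it as $m_j\xi_j$. This proves the claim.

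Since $1-|m|$ is comparable to $\beta^2$, we have $|m_j|<1$ for large $C_0$. Set
$$\Sigma_j=\iota_j(Z),\qquad w_j=\beta q_j\oplus(1-\beta)q_{j+1}=\iota_j(W_{m_j}\xi_j).$$
The point $W_{m_j}\xi_j$ is negligibly close to $z_j$. Since $\gamma_j''=b^2\gamma_j$, the estimate on the 1-jet of $\iota_j$ also holds there. In particular, $w_j$ is negligibly close to $z_j$.

*Step 4. We construct the mapping $T$.*

Let $H_j$ be the Hessian operator of $\frac12d^2(\cdot,q_{j+1})$ at $w_j$. Both $\Sigma_j$ and $M_{a,b}$ are totally geodesic and contain $q_{j+1}$. So $H_j$ preserves their tangent and normal spaces. We seek a field $V$ such that, at each $w_j$,
$$V=\log_{w_j}q_{j+1},\qquad
\nabla_XV=\begin{cases}\nabla_X\big((\iota_j)_*V_{m_j}\big),&X\text{ tangent to }\Sigma_j,\\ -H_jX,&X\text{ normal to }\Sigma_j.\end{cases}\tag{3.5}$$

We first work in $M_{a,b}$. Let $\nu_j\in[1,2b]$ be the eigenvalue of $H_j$ on the normal line of $\Sigma_j$. By the separation in Step 2, there are cutoffs $0\le\chi_j(\zeta)\le1$ with disjoint supports, equal to $1$ within distance $\theta/20$ of $z_j$, and with $C^2$-norm $O(\theta^{-2})$. Put $\nu=1+\sum_j(\nu_j-1)\chi_j$.

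On $\{|\zeta|\le3,\ |h|\le1/b\}$, extend $V_m$ independently of $h$ and define
$$V^{(1)}=V_m-\big(\nu+V_m(\log\cosh as)\big)\,h\,\partial_h .$$
Here $V_m(\cdot)$ denotes a directional derivative. This field is invariant under $h\mapsto-h$, so $\nabla V^{(1)}$ is block diagonal along $Z$. Its tangential block is $\nabla V_m$. Its normal entry is
$$\partial_h(V^{(1)})^h+V_m(\log\cosh as)=-\nu .$$
By (3.2), $\nabla V^{(1)}\le-\mu_0$ along $D$.

The coefficients of the metric, of its inverse and of $V^{(1)}$, together with their derivatives up to order two, are bounded by a fixed power of $b$. Also, $\mu_0$ is bounded below by a fixed power of $1/b$. Hence there is an absolute $K_1$ such that, with $\eta=b^{-K_1}$,
$$\nabla V^{(1)}\le-\mu_0/2\quad\text{on }\ \Omega=\{|\zeta|<3,\ |h|<2\eta\}.$$

By Step 3, the data (3.5) in $M_{a,b}$ differ negligibly from the 1-jet of $V^{(1)}$ at $z_j$, and hence from its 1-jet at $w_j$. So there are fields $E_j$, affine in $(t,h,s)$ and with negligible coefficients, such that
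$$V^{(2)}=V^{(1)}+\sum_j\chi_jE_j$$
satisfies (3.5) in $M_{a,b}$. The correction has negligible covariant derivative. Thus $\nabla V^{(2)}\le-\mu_0/4$ on $\Omega$ for large $C_0$.

If $M\ne M_{a,b}$, choose a smooth field $\Lambda$ of positive definite operators on the normal bundle of $M_{a,b}$, equal to the restriction of $H_j$ at each $w_j$. For $x\in\Omega$ and a normal vector $v$ at $x$, define $V^{(2)}(\exp_xv)$ as the parallel transport of $V^{(2)}(x)-\Lambda_xv$. Along $\Omega$, this extension has covariant derivative $\nabla V^{(2)}\oplus(-\Lambda)$. So it satisfies (3.5) in $M$, and its covariant derivative is negative definite on a neighborhood of $\Omega$ in $M$.

Let $o\in Z$ be the point $\zeta=0$, and put
$$G=\tfrac12d^2(\cdot,o)+\eta^{-2}d^2(\cdot,Z)+R\,d^2(\cdot,M_{a,b}).$$
Then $\operatorname{Hess}G\ge1$. On $\{G\le1\}\cap M_{a,b}$ we have $|h|\le\eta$ and $|\zeta|\le\sinh\sqrt2<3$. So for large $R$, the set $\{G\le1\}$ lies in the neighborhood just found. Moreover, $G(w_j)<1$, because $d(z_j,o)\le1+O(\delta)$ and $d(w_j,z_j)$ is negligible.

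Lemma 2.5 now gives a smooth field $V$ on $M$ that satisfies (3.5), has $\nabla V\le-\mu<0$, and grows at most linearly. Put $Tx=\exp_xV(x)$. This is a smooth strong pseudocontraction.

*Step 5. The points $q_j$ form an attracting cycle of $S$.*

By (3.5), $Tw_j=q_{j+1}$ and $\Psi w_j=q_j$. Thus $Sq_j=q_{j+1}$. The $q_j$ are distinct because the $w_j$ are distinct and $\Psi$ is injective.

For $X\in T_{w_j}M$, let $\mathcal J$ be the Jacobi field along $\tau\mapsto\exp_{w_j}(\tau V(w_j))$ with $\mathcal J(0)=X$ and $\mathcal J'(0)=\nabla_XV$. Then
$$dT(X)=\mathcal J(1),\qquad d\Psi(X)=\mathcal J\big(-(1-\beta)/\beta\big).$$

If $X$ is tangent to $\Sigma_j$, this is the Jacobi field of the planar problem for $V_{m_j}$. So on $T_{q_j}\Sigma_j$, the map $dS$ corresponds under $\iota_j$ to the differential of $\xi\mapsto m_j\xi$. This differential has norm less than $1$.

If $X$ is normal to $\Sigma_j$, then $\mathcal J$ stays normal. By (3.5), it has the same initial data as the Jacobi field obtained from the vector field $w\mapsto\log_wq_{j+1}$. The exponential of that field is constant, so $\mathcal J(1)=0$. Thus $dS$ vanishes on the normal space at $q_j$.

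Consequently $\|dS(q_j)\|<1$ for all $j$. So there are $r_0>0$ and $\kappa<1$ such that
$$d(Sx,q_{j+1})\le\kappa\, d(x,q_j)\quad\text{whenever }d(x,q_j)\le r_0.\tag{3.6}$$

*Step 6. We restore the viscosity term.*

Constants may now depend on $T$ and $\phi$. Let $x$ lie in one of the balls in (3.6), and put $\bar w=\Psi^{-1}x$. By (2.3) and the linear growth of $V$, every zero $w$ of $F_\alpha$ satisfies
$$\beta\, d(w,\bar w)\le C\alpha\big(1+d(w,\bar w)\big).$$
For small $\alpha$, a zero exists by Section 2, and all zeros lie within $C'\alpha$ of $\bar w$. On the unit ball about $\bar w$, the fields $F_\alpha$ converge to $F_0$ in $C^1$, uniformly in $x$. So $\nabla F_\alpha$ is negative definite there for small $\alpha$, and the zero is unique.

The step of (1.1) from $x$ is therefore unique and ends within $C''\alpha$ of $Sx$. Take $U=B(q_0,r_0)$. Choose $\bar\alpha$ small enough for the above and so that $C''\bar\alpha\le(1-\kappa)r_0$. By induction, $d(x_n,q_n)\le r_0$ and
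$$d(x_{n+1},q_{n+1})\le\kappa\, d(x_n,q_n)+C''\alpha_n .$$
Hence $d(x_n,q_n)\to0$. ∎

**Remark** For large $n_0$, the parameters $\alpha_n=(n+n_0)^{-1/2}$ satisfy both (1.2) and the hypotheses of Theorem 3.1.

For $1/2<\beta\le1$, divergence already occurs in $\mathbb C$. Take $\phi=0$ and $Tz=(1-\mu+i)z$ with small $\mu>0$. Each step of (1.1) multiplies by a nonzero number, and these numbers tend to
$$\frac{\beta(1-\mu+i)}{\beta-(1-\beta)(i-\mu)},$$
which has modulus greater than $1$. Thus there is no constant $\beta\in(0,1]$ for which [7, Theorem 3.2] extends to smooth strong pseudocontractions on all Hadamard manifolds.

We next prove the matching convergence theorem.

**Theorem 3.2** *Assume (H1) or (H2). Let $T:M\to M$ be a continuous pseudocontraction with $\operatorname{Fix}(T)\ne\emptyset$, and let $\phi$ be a contraction with coefficient $k<1$. Let $\{x_n\}$ satisfy (1.1), where $\alpha_n\in[0,1)$ and $\alpha_n\to0$.*

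1. *If $T$ is a strong pseudocontraction, then $\{x_n\}$ converges to its fixed point.*
2. *If $\{x_n\}$ is bounded and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges to the unique point $x^*$ with $x^*=P_{\operatorname{Fix}(T)}\phi(x^*)$, where $P$ denotes the metric projection.*

*Proof* Put $w_n=\beta x_n\oplus(1-\beta)x_{n+1}$ and $\ell_n=d(x_n,x_{n+1})$. There are three steps.

*Step 1. In case (1), the sequence is bounded.*

Let $p$ be the fixed point and $\rho=d(\cdot,p)$. Consider a large $n$ with $\rho(x_{n+1})>\rho(x_n)$. Then
$$(1-\beta)\ell_n-\rho(w_n)\le\rho(x_n)<\rho(x_{n+1})\le\rho(w_n)+\beta\ell_n .$$
It follows that $\rho(x_{n+1})\le\rho(w_n)/(1-2\beta)$. Consequently,
$$d(x_{n+1},Tw_n)=\frac{\alpha_n}{1-\alpha_n}\,d(\phi(x_n),x_{n+1})\le C\alpha_n(1+\rho(w_n)).$$

Suppose that $\rho(w_n)\ge R_0:=\max\{1,16\beta^2/\mu\}$. Since $n$ is large, (2.1) and nonexpansiveness of $\log_{w_n}$ give
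$$\langle\log_{w_n}x_{n+1},\log_{w_n}p\rangle\ge\tfrac\mu2\rho(w_n)^2 .$$
In particular $\beta\ell_n\ge\mu\rho(w_n)/2$, so $\ell_n\ge8\beta$. Lemma 2.2 then contradicts $\rho(x_{n+1})>\rho(x_n)$. Thus for all large $n$,
$$\rho(x_{n+1})\le\max\{\rho(x_n),\,R_0/(1-2\beta)\}.$$

*Step 2. If $\{x_n\}$ is bounded, then $\ell_n\to0$.*

Otherwise, choose $n_i\to\infty$ with $\inf_i\ell_{n_i}>0$. A diagonal subsequence of the shifts $\{x_{n_i+j}\}_j$ converges for every $j\in\mathbb Z$. Since $\alpha_n\to0$, the limit is a bounded nonconstant orbit of $S$. This contradicts Lemma 2.4.

It follows from (1.1) that every cluster point of $\{x_n\}$ is a fixed point. This proves (1).

*Step 3. We identify the limit in case (2).*

Put $E=\frac12d^2(\cdot,x^*)$. Expand $E$ along $[x_n,x_{n+1}]$ about $w_n$. Since $\operatorname{Hess}E\ge1$ and $\beta<1/2$,
$$E(x_{n+1})-E(x_n)\le-\frac1\beta\langle\log_{w_n}x_{n+1},\log_{w_n}x^*\rangle-\Big(\frac12-\beta\Big)\ell_n^2+O(\ell_n^3).$$
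The last two terms have nonpositive sum for large $n$.

We have $x_{n+1}=\exp_{Tw_n}(\alpha_n\log_{Tw_n}\phi(x_n))$, and both $d(w_n,Tw_n)$ and $d(w_n,x_n)$ tend to zero. Hence
$$\log_{w_n}x_{n+1}=V(w_n)+\alpha_n\big(\log_{w_n}\phi(w_n)+o(1)\big).$$
By (2.1), $\langle V(w_n),\log_{w_n}x^*\rangle\ge0$.

For $z\in\operatorname{Fix}(T)$, the projection property gives $\langle\log_{x^*}\phi(x^*),\log_{x^*}z\rangle\le0$. Applying (2.1) to $\phi$, we obtain
$$\langle\log_z\phi(z),\log_zx^*\rangle\ge2(1-k)E(z).$$
All cluster points of $\{w_n\}$ are fixed points. By compactness,
$$E(x_{n+1})\le\Big(1-\frac{2(1-k)}{\beta}\alpha_n\Big)E(x_n)+\alpha_n\,o(1).$$
Lemma 2.6 gives $x_n\to x^*$. ∎

Call $\beta$ *admissible* for $M$ if every sequence satisfying (1.1) and (1.2) converges, for every continuous strong pseudocontraction $T$ and every contraction $\phi$ of $M$.

**Corollary 3.3**

1. *Let $M$ be a symmetric Hadamard manifold. If $M$ is Euclidean or has rank one, then every $\beta\in(0,1/2)$ is admissible. Otherwise no $\beta\in(0,1/2]$ is admissible.*
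2. *For $b\ge2$, let $\beta^*(b)$ be the supremum of the $\beta_0\le1/2$ such that every $\beta\in(0,\beta_0]$ is admissible for all Hadamard manifolds with curvature in $[-b^2,-1]$. Then*
$$\frac1{10}\sqrt{\frac{\log b}{b}}\le\beta^*(b)\le C_0\sqrt{\frac{\log b}b}.$$

*Proof* By Theorems 3.1 and 3.2, it remains to find a totally geodesic rescaled copy of $\mathbb H^2\times\mathbb R$ in each nonflat symmetric Hadamard manifold of rank at least two.

We use the restricted root decomposition of the factor of noncompact type [17]. Let $\Theta$ be the Cartan involution. Take a restricted root, its dual vector $H$, and a nonzero root vector $X$. Then $H$ and $X-\Theta X$ span the tangent space of a totally geodesic hyperbolic plane.

Since the rank is at least two, there is a nonzero vector $H'$ in the kernel of the root or in the Euclidean factor. It is orthogonal to the previous two vectors and commutes with both. The three vectors span a Lie triple system, which gives the required submanifold. ∎

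## 4 Applications

Let $A$ be a continuous monotone vector field on $M$, and let $r>0$. Its resolvent is defined by
$$w=J_rx\iff\log_wx=rA(w).$$
For $1<\lambda\le2$, the *over-relaxed PPA* is
$$x_{n+1}=\exp_{x_n}\big(\lambda\log_{x_n}J_rx_n\big).\tag{4.1}$$
Put $\beta=1-1/\lambda$ and $Tx=\exp_x(-(\lambda-1)rA(x))$. Then $\Psi^{-1}=J_r$, and (4.1) is rule (1.1) with $\alpha_n=0$. Also, $(\lambda-1)/2\le\beta\le\lambda-1$.

**Theorem 4.1** *Let $r>0$.*

1. *If $M$ is Euclidean or a rank one symmetric space and $1<\lambda<2$, then (4.1) converges to a zero of $A$ for every continuous monotone $A$ that has a zero.*
2. *If $M$ is any other symmetric Hadamard manifold and $1<\lambda\le2$, then (4.1) has a nontrivial attracting cycle for some smooth strongly monotone $A$.*
3. *Let $b\ge2$. If $M$ has curvature in $[-b^2,-1]$ and $0<\lambda-1\le\frac1{10}\sqrt{(\log b)/b}$, then (4.1) converges for every continuous strongly monotone $A$. If $2C_0\sqrt{(\log b)/b}\le\lambda-1\le1$, then the conclusion of (2) holds on $M_{1,b}$.*

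*Proof* In (1), Lemma 2.2 shows that the distance to every zero is nonincreasing. So the sequence is bounded. By Step 2 of the proof of Theorem 3.2, it has a zero as a cluster point, and hence converges to that zero.

The convergence statement in (3) is Theorem 3.2(1). The cycles come from Theorem 3.1 and the proof of Corollary 3.3, with $A=-V/((\lambda-1)r)$. ∎

Part (2) applies to the positive definite $n\times n$ matrices with the affine-invariant metric, for every $n\ge2$. On these spaces the value $\lambda=1$ in the convergence theorem of [4] cannot be raised to any fixed $\lambda\in(1,2]$, even for smooth strongly monotone fields.

For $\lambda=2$, iteration (4.1) is the geodesic implicit midpoint method of [12], with step size $2r$, for the equation $\dot x=-A(x)$. So on these spaces, for any given step size, that method can have an attracting cycle although the exact flow contracts all distances exponentially.

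**Remark** For $\lambda<2$, the fields in these examples cannot be gradients. Suppose $A=\nabla f$ with $f$ convex, and let $f_r(x)=\min_y\{f(y)+d^2(x,y)/(2r)\}$. Testing the minimum at $y=J_rx_n$ gives
$$f_r(x_{n+1})\le f_r(x_n)-\frac{\lambda(2-\lambda)}{2r}\,d^2(x_n,J_rx_n),$$
which excludes nontrivial cycles.

## References

1. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Fr. Inform. Rech. Opér. **4**, 154–158 (1970)
2. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
3. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
4. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
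5. Bačák, M.: The proximal point algorithm in metric spaces. Isr. J. Math. **194**, 689–701 (2013)
6. Chaipunya, P., Kohsaka, F.: The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354 (2026)
7. Chang, S.-S., Wang, L., Wen, C.-F., Zhang, J.Q.: The modified proximal point algorithm in Hadamard spaces. J. Inequal. Appl. **2018** (2018)
8. Xu, H.K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, Article ID 41 (2015)
9. Ke, Y., Ma, C.: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, Article ID 190 (2015)
10. Fernández-León, A., Nicolae, A.: Averaged alternating reflections in geodesic spaces. J. Math. Anal. Appl. **402**, 558–566 (2013)
11. Bergmann, R., Persch, J., Steidl, G.: A parallel Douglas–Rachford algorithm for minimizing ROF-like functionals on images with values in symmetric Hadamard manifolds. SIAM J. Imaging Sci. **9**, 901–937 (2016)
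12. Arnold, M., Celledoni, E., Çokaj, E., Owren, B., Tumiotto, D.: B-stability of numerical integrators on Riemannian manifolds. arXiv:2308.08261 (2023)
13. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
14. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
15. Cheeger, J., Ebin, D.G.: Comparison Theorems in Riemannian Geometry. North-Holland, Amsterdam (1975)
16. Bishop, R.L., O'Neill, B.: Manifolds of negative curvature. Trans. Am. Math. Soc. **145**, 1–49 (1969)
17. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
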